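# Operator Sampling at Critical Area for Unions of Rectangles and Symmetric Convex Polygons

Claude

*Autonomous unpublished manuscript*

***Abstract*—Operators whose spreading functions are supported in a fixed compact set of area less than one can be recovered stably from their response to a single delta train. At area exactly one, the known examples multi-tile the plane along a lattice. We prove stable recovery at area one for every finite union of axis-parallel rectangles and for every centrally symmetric convex polygon. The map from operator to response is an isomorphism onto $L^2(\mathbf R)$. The probing signal is a delta train, except for polygons with no side parallel to the frequency axis, where it is a metaplectic image of one. Its weights come from an infinite-dimensional form of the lowest-index monomial argument for sparse finite Gabor frames.**

## I. Introduction

### A. Operator Sampling

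A time-varying channel is identified by sending one probing signal and reconstructing the channel from the response. Kailath [4] argued that this is possible precisely when the product of delay spread and Doppler spread is at most one. Bello [1] replaced this product by the area of the spreading support. Rigorous versions were given in [5] and [11].

Write $e(x)=e^{2\pi ix}$ and $\mathbf T=\mathbf R/\mathbf Z$. Null sets are ignored throughout. A Hilbert-Schmidt operator on $L^2(\mathbf R)$ has the form
$$Hf(x)=\iint\eta(t,\nu)\,e(\nu(x-t))\,f(x-t)\,d\nu\,dt,$$
where the *spreading function* $\eta$ satisfies $\|\eta\|_2=\|H\|_{HS}$. For bounded $S\subset\mathbf R^2$, the space $OPW(S)$ consists of the operators with $\eta\in L^2(S)$. For each *delay* $t$, the function
$$h_t(y)=\int\eta(t,\nu)\,e(\nu y)\,d\nu$$
is bandlimited to the section $S_t=\{\nu:(t,\nu)\in S\}$.

A *delta train* is a sum $g=\sum_{\lambda\in\Lambda}c_\lambda\delta_\lambda$ with bounded weights and boundedly many *pulses* $\lambda$ in each unit interval. The response to it is
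$$Hg(x)=\sum_{\lambda\in\Lambda}c_\lambda\,h_{x-\lambda}(\lambda).\tag{1}$$
By the Plancherel-Pólya inequality, $\Phi_g:\eta\mapsto Hg$ is bounded from $L^2(S)$ to $L^2(\mathbf R)$. For a general tempered distribution $g$, we define $\Phi_g$ on test functions supported in the interior of $S$ and extend it by continuity when possible.

**Definition 1.** We say that $g$ *identifies* $OPW(S)$ if $\Phi_g$ is bounded above and below. It is an *exact identifier* if $\Phi_g$ is an isomorphism of $L^2(S)$ onto $L^2(\mathbf R)$.

**Theorem 2.** ([5], [11], [14]) If $S$ is compact and $|S|<1$, then a periodically weighted delta train on a lattice identifies $OPW(S)$. If $S$ is open and $|S|>1$, then $OPW(S)$ has no identifier.

### B. The Critical Case

Theorem 2 leaves out $|S|=1$, the counterpart of sampling exactly at the Nyquist rate. Its proof covers $S$ by a slightly larger union of lattice cells, and at area one there is no room for this.

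A train on $T\mathbf Z$ with $L$-periodic weights gives $L$ linear equations at each point of a period cell. At area one it can therefore succeed only if the translates of $S$ by $T\mathbf Z\times(TL)^{-1}\mathbf Z$ cover the plane exactly $L$ times. Pfander and Walnut describe the sets identified by such trains with full Spark weights [14, Theorem 2.8], which exist by [8] and [9]. They also treat sheared lattices [14] and parallelograms [13].

To our knowledge, every set of area one previously known to be identifiable is a lattice multi-tile. The covering condition is arithmetic. It already fails for $E\times[0,1/|E|]$ when $E=[0,a]\cup[b,c]$ and $a<b<c$ are rationally independent. Our results need no arithmetic assumption.

**Theorem 3.** Let $S$ be a finite union of rectangles with sides parallel to the axes, and let $|S|=1$. Then $OPW(S)$ has an exact identifier $\sum_{\lambda\in\Lambda}c_\lambda\delta_\lambda$, where $\Lambda$ is uniformly discrete and the weights are positive and take finitely many values.

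**Theorem 4.** Let $S$ be a centrally symmetric convex polygon with $|S|=1$. Then $OPW(S)$ has an exact identifier. If $S$ has a side parallel to the $\nu$-axis, it can be taken to be a delta train. In general it can be taken to be the image of a delta train under a metaplectic operator.

These are operator analogues of the theorems on exponential Riesz bases of Kozma and Nitzan [6], [7] and of Debernardi and Lev [2]. In those theorems the sampling points may be chosen freely. In (1), each pulse acts on all delays at once, the echoes are superimposed, and no part of the output may be wasted. We use the one-dimensional construction of [6] as an ingredient.

### C. Gabor Matrices and Elimination

In [8], a minor of a Gabor matrix is shown to be nonzero by picking an entry that contains the variable of lowest index, deleting its row and column, and repeating. Pfander and Walnut [12] observed that the rows can be chosen to steer this process, and that variables never picked can be set to zero. This gave their sparse windows.

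We follow that idea without fixing a lattice. Groups of pulses are placed wherever the elimination needs them, until unknowns and equations run out together. A Schur complement argument replaces the determinant.

**Lemma 5.** Let $\Phi_1,\dots,\Phi_n:V\to Y$ be bounded operators between Hilbert spaces. Let $V=V_0\supset\dots\supset V_n=\{0\}$ be closed subspaces, and let $Y=R_1\oplus\dots\oplus R_n$ with orthogonal projections $\Pi_j$. Suppose that for each $j$,

(1) $\Phi_jV_{j-1}\subset R_1\oplus\dots\oplus R_j$, and

(2) $\Pi_j\Phi_j$ maps $V_{j-1}$ onto $R_j$ with kernel $V_j$.

Then $\sum_j\varepsilon_j\Phi_j$ is an isomorphism for some $\varepsilon_1,\dots,\varepsilon_n>0$.

*Proof:* The case $n=1$ is clear. By induction, some positive combination $\Psi$ of $\Phi_2,\dots,\Phi_n$ has an invertible compression $\Psi_{22}:V_1\to R_1^\perp$. With respect to $V_1^\perp\oplus V_1$ and $R_1\oplus R_1^\perp$,
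$$\Phi_1+\varepsilon\Psi=\begin{pmatrix}A+\varepsilon\Psi_{11}&\varepsilon\Psi_{12}\\ \varepsilon\Psi_{21}&\varepsilon\Psi_{22}\end{pmatrix},$$
where $A$ is invertible. For small $\varepsilon>0$, the upper left block and its Schur complement $\varepsilon\Psi_{22}+O(\varepsilon^2)$ are both invertible. ∎

We call the index $j$ a *stage*.

## II. Riesz Spectra

**Definition 6.** A set $\Gamma\subset\mathbf Z$ is a *Riesz spectrum* for $A\subset\mathbf T$ if
$$y\mapsto\Big(\int_A y(\theta)e(n\theta)\,d\theta\Big)_{n\in\Gamma}$$
is an isomorphism of $L^2(A)$ onto $\ell^2(\Gamma)$.

Translating $\Gamma$ or rotating $A$ does not change the bounds. Arcs are known to have Riesz spectra [15]. We need a uniform version.

**Lemma 7.** For $0<\beta<1$ and $\varphi\in\mathbf R$, the set $B(\beta,\varphi)=\{\lfloor(k+\varphi)/\beta\rfloor:k\in\mathbf Z\}$ is a Riesz spectrum for every arc of length $\beta$. The bounds are uniform in $\varphi$, and in $\beta$ on compact subsets of $(0,1)\setminus\{1/2\}$.

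*Proof:* Kadec's theorem [3] states that if $|\lambda_k-k|\le\delta<1/4$, then the functions $e(\lambda_kx)$ form a Riesz basis on a unit interval, with bounds depending only on $\delta$. Since $\beta\lfloor(k+\varphi)/\beta\rfloor$ is within $\beta/2$ of $k+\varphi-\beta/2$, this settles $\beta<1/2$. For $\beta=1/2$ the set is a coset of $2\mathbf Z$.

For $\beta>1/2$, the complement of $B(\beta,\varphi)$ in $\mathbf Z$ is $\{\lceil(k-\varphi)/(1-\beta)\rceil-1:k\in\mathbf Z\}$. By the same argument it is a Riesz spectrum for the complementary arc. If one diagonal block of a unitary $2\times2$ operator matrix is invertible, then so is the other, with the same lower bound. Apply this to the Fourier transform on $\mathbf T$. ∎

The next lemma is the triangular argument of [6, Lemma 2].

**Lemma 8.** Let $m:\mathbf T\to\{0,\dots,M\}$ be measurable, and let $\Gamma_k$ be a Riesz spectrum for $\{m\ge k\}$, $1\le k\le M$. Let $\ell_k(\theta)$ be bounded measurable linear functionals on $\mathbf C^{m(\theta)}$. Suppose the matrix with rows $\ell_1(\theta),\dots,\ell_{m(\theta)}(\theta)$ has a uniformly bounded inverse. Then
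$$y\mapsto\Big(\int\ell_k(\theta)y(\theta)\,e(n\theta)\,d\theta\Big)_{k\le M,\ n\in\Gamma_k}$$
is an isomorphism from the square integrable functions with $y(\theta)\in\mathbf C^{m(\theta)}$ onto $\bigoplus_k\ell^2(\Gamma_k)$. Its bounds depend only on $M$ and the bounds in the hypotheses.

*Proof:* The functions $z_k=1_{\{m\ge k\}}\ell_ky$ identify the domain with $\bigoplus_kL^2(\{m\ge k\})$. Where $m<k$, the vector $y(\theta)$ is a bounded linear function of $z_1(\theta),\dots,z_{k-1}(\theta)$. Hence the map is block triangular with invertible diagonal blocks. ∎

Call a sequence $(a_n)$ *balanced with mean $\alpha$* if $a_n-\alpha=\Delta(n+1)-\Delta(n)$ for a bounded $\Delta$ satisfying
$$\frac1N\sum_{l=1}^N\Delta(n+l)\to0\quad\text{uniformly in }n.\tag{2}$$

**Lemma 9.** Let $m\ge0$ be an integer-valued step function on $\mathbf T$. There is a balanced integer sequence $(m_n)$ with mean $\int m$ and $\min m\le m_n\le\max m$, such that $\{n:m_n\ge k\}$ is a Riesz spectrum for $\{m\ge k\}$ for every $k\ge1$.

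Apart from (2), this is [6, Corollary 2 and Remark 4]. We repeat that construction to check (2).

*Proof:* We first show that a union $A$ of $L$ arcs has a Riesz spectrum whose indicator is balanced with mean $|A|$. This is trivial for $\emptyset$ and $\mathbf T$. For one arc take $B(\beta,0)$. Its indicator is $\lceil(n+1)\beta\rceil-\lceil n\beta\rceil$, so $\Delta(n)$ is the fractional part of $-n\beta$ minus a constant. Then (2) follows from equidistribution or periodicity.

For $L\ge2$ put $m_{A,N}(\theta)=\#\{\xi\in A:N\xi=\theta\}$. If $\Gamma_r$ is a Riesz spectrum for $\{m_{A,N}>r\}$, then Lemma 8, applied with Vandermonde matrices, shows that
$$\Gamma=\bigcup_{r=0}^{N-1}(N\Gamma_r+r)\tag{3}$$
is one for $A$. By [6, Section 5], there is an $N$ for which every set $\{m_{A,N}>r\}$ has fewer than $L$ arcs. Passing from $\Gamma_r$ to $N\Gamma_r+r$ divides the mean by $N$, repeats each value of $\Delta$ exactly $N$ times, and adds a periodic sequence to it. Sums of balanced sequences are balanced, so the claim follows by induction.

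Now apply (3) with one large $N$ to each distinct level set $A$ of $m$, using balanced spectra $\Gamma_r$. Since $m_{A,N}=N|A|+O(1)$, the resulting spectra are nested. Let $m_n$ be the number of $k\ge1$ for which $n$ lies in the spectrum of $\{m\ge k\}$. ∎

## III. Finite Unions of Rectangles

We prove Theorem 3. Translating $S$ only changes an identifier by a time-frequency shift. We may therefore assume that the projection $E$ of $S$ to the $t$-axis has minimum $0$ and maximum $w$. For $t\in E$, the sections $S_t$ take finitely many values $F$, each a finite union of intervals.

For $P>0$ and $\theta\in\mathbf T$ put
$$\phi_{t,\theta}(s)=\sum_{\nu\in S_t,\ P\nu\equiv\theta}\eta(t,\nu)e(\nu s),$$
so that
$$h_t(nP+s)=\frac1P\int_{\mathbf T}\phi_{t,\theta}(s)\,e(n\theta)\,d\theta.\tag{4}$$

Each pulse $\lambda$ will be assigned a set of delays that it *reads*. If $\lambda$ reads $t$, the output at $t+\lambda$ is reserved for the sample $h_t(\lambda)$.

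### A. Seeds and Offsets

Choose $a>0$ such that $[0,a]$ and $[w-a,w]$ lie in $E$, and an integer $q$ with $qa\ge w$. Put $\sigma=w+qa$. The sets $E+ka$, $0\le k\le q$, have union $[0,\sigma]$. Let
$$E_k=\{t\in E:\ t+ka\notin E+k'a\ \text{ for }0\le k'<k\}.$$
A *seed at $x$* consists of the pulses $x+ka$, $0\le k\le q$, where $x+ka$ reads $E_k$. The outputs reserved by a seed partition $[x,x+\sigma]$.

Our model for one period $[0,P]$ has seeds at $0$ and $\sigma+1$. This leaves two *zones*, $[\sigma,\sigma+1]$ and $[2\sigma+1,P]$. Let $\Omega(t)$ be the set of pulses in these two seeds that read $t$. Then $\int_E\#\Omega(t)\,dt=2\sigma$.

Put $m_F(\theta)=\#\{\nu\in F:P\nu\equiv\theta\}$. Take $P>2\sigma+1$ so large that $m_F>2(q+1)$ for every section $F$.

Given $t\in E$ and $s\in\mathbf R$, let $s_1,s_2,\dots$ be the elements of $\Omega(t)$ followed by $s,s,s,\dots$. Write $[s_1,\dots,s_k]f$ for the divided difference of $f$, with repeated nodes allowed. With $F=S_t$, consider the square matrix
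$$\big([s_1,\dots,s_k]\,e(\nu\,\cdot)\big)_{k\le m_F(\theta);\ \nu\in F,\ P\nu\equiv\theta}.\tag{5}$$
Let $Z$ be the set of $s$ for which (5) is singular for some $t$ and $\theta$.

Singularity means that a nontrivial combination of these exponentials vanishes at the nodes, with multiplicity. Writing $\nu=(\theta+\kappa)/P$ with $0\le\theta\le1$, we may therefore replace $\nu$ by $\kappa/P$. Here $\kappa$ runs through a finite set $K\subset\mathbf Z$.

The resulting determinant is entire in $s$ and in $1/P$. For fixed $K$ and fixed nodes it does not vanish identically in $1/P$. Indeed, row $k$ is $(2\pi i\kappa/P)^{k-1}/(k-1)!+O(P^{-k})$, so the leading term is a Vandermonde determinant. There are countably many $K$ and finitely many sets $\Omega(t)$. Hence we can fix $P$ so that
$$\sigma-w\notin Z,\qquad\sigma+1\notin Z.\tag{6}$$
For this $P$ only finitely many $K$ occur, so $Z$ has finitely many points in each bounded interval. By continuity, the matrices (5) have uniformly bounded inverses when $s$ stays in a compact set disjoint from $Z$.

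### B. Distributing the Delays

The delay $t$ needs $P|S_t|$ samples per period on average. The seeds leave
$$M(t)=P|S_t|-\#\Omega(t)>0,\qquad\int_EM=P-2\sigma.$$
These samples will be taken in a tight cluster in one of the two zones. The second zone lets us keep the clusters away from $Z$.

**Lemma 10.** There is a partition $E=E_A\cup E_B$ into finite unions of intervals such that $\int_{E_A}M=1$ and the functions
$$s_A(t)=\sigma-t+\int_{E_A\cap[t,w]}M,\qquad s_B(t)=2\sigma+1-t+\int_{E_B\cap[t,w]}M$$
avoid $Z$ on $\overline{E_A}$ and $\overline{E_B}$, respectively.

*Proof:* For a step function $p:E\to(0,1)$ with $\int pM=1$, define $\tilde s_A,\tilde s_B$ in the same way, with $p$ and $1-p$ replacing the indicators of $E_A$ and $E_B$. Both functions are continuous and strictly decreasing on $[0,w]$.

Their sum does not depend on $p$. So they can both lie in $Z$ only when $t$ belongs to a finite set independent of $p$. By (6), this does not happen at $t=0$ or $t=w$. For $0<t<w$, the value $\tilde s_A(t)$ is a nonconstant affine function of $p$. We can therefore choose $p$ so that $\tilde s_A$ and $\tilde s_B$ never lie in $Z$ simultaneously.

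Cut $E$ into intervals on which $p$ and $M$ are constant. Arrange that neither function meets $Z$ inside an interval, and that each interval has at most one endpoint where one of them does. Split each interval in the ratio $p:(1-p)$ between $E_A$ and $E_B$. An endpoint with $\tilde s_A\in Z$ goes to the part in $E_B$, and one with $\tilde s_B\in Z$ goes to the part in $E_A$.

Then $s_A=\tilde s_A$ and $s_B=\tilde s_B$ at the endpoints. By strict monotonicity, both avoid $Z$ in between. ∎

### C. Placing the Pulses

For each section $F$, apply Lemma 9 to $m_F$. This gives a sequence $(m^F_n)$ with mean $P|F|$ and a function $\Delta_F$.

Cut $E$ into finitely many intervals $I$, each contained in $E_A$ or $E_B$, on which $S_t=F$ and $\Omega(t)=\Omega$ are constant. Cut each $I$ into $N$ equal *cells*, numbered $l=1,\dots,N$ from right to left. Put
$$x_n=nP+\sum_I\frac{|I|}N\sum_{l=1}^N\Delta_F(n+l).$$
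Starting at $x_n$, lay down the following without gaps:

1. a seed;
2. tiles for the cells of $E_A$, taking the cells from right to left;
3. a second seed;
4. tiles for the cells of $E_B$, taking the cells from right to left.

The $l$-th cell $J$ of $I$ receives $m^F_{n+l}-\#\Omega$ consecutive *tiles* of length $|J|$. Each tile equals $J+\lambda$ for a unique $\lambda$. This $\lambda$ is a pulse, and it reads $J$.

The total length laid down is
$$\sum_I\frac{|I|}N\sum_{l=1}^Nm^F_{n+l}=x_{n+1}-x_n.$$
Hence $(t,\lambda)\mapsto t+\lambda$ is a bijection from the pairs in which $\lambda$ reads $t$ onto $\mathbf R$. In the order listed, successive pulses increase by at least the minimum of $a$ and the cell lengths. So the set $\Lambda$ of all pulses is uniformly discrete.

**Lemma 11.** For large $N$, the map $\mathcal R$ defined by $\mathcal R\eta(t+\lambda)=h_t(\lambda)$, where $\lambda$ reads $t$, is an isomorphism of $L^2(S)$ onto $L^2(\mathbf R)$.

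*Proof:* Let $t$ lie in the $l$-th cell of $I$. Put $s=s_A(t)$ or $s=s_B(t)$ according to its zone, and form the nodes $s_k$ as above. Exactly $m^F_{n+l}$ pulses $\lambda_{n,k}$ of period $n$ read $t$. List the seed pulses first.

By (2), $x_n=nP+o(1)$ as $N\to\infty$. Partial sums in $l$ of $m^F_{n+l}-P|F|$ are bounded, so they shift the tiles by $O(1/N)$. Therefore
$$\lambda_{n,k}=nP+s_k+o(1),\tag{7}$$
uniformly in $n$, $k$ and $t$.

By (4) and Lemmas 8, 9 and 10, the map
$$h\mapsto\big([nP+s_1,\dots,nP+s_k]\,h\big)_{n\in\mathbf Z,\ k\le m^F_{n+l}}$$
is an isomorphism from the $L^2$ functions bandlimited to $F$ onto $\ell^2$. Its bounds are independent of $t$, $l$ and $N$.

By the Hermite-Genocchi formula, moving the nodes by at most a small $\varepsilon$ changes the $(n,k)$ entry by at most $\varepsilon\max_{|y-nP|\le2P}|h^{(k)}(y)|$. The Plancherel-Pólya inequality bounds the $\ell^2$ norm of these changes by $C\varepsilon\|h\|_2$. By (7), for large $N$ the map remains an isomorphism, uniformly in $t$, when the nodes are replaced by the $\lambda_{n,k}$.

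Fix such an $N$. Since $\Lambda$ is uniformly discrete, the divided differences and the values in each period are related by triangular matrices that are uniformly bounded and have uniformly bounded inverses. So $h\mapsto(h(\lambda_{n,k}))$ is an isomorphism, uniformly in $t$. Integrating over $t$ proves the lemma. ∎

### D. Choosing the Weights

*Proof of Theorem 3:* Divide $\Lambda$ into finitely many stages, each with at most one pulse per period. The first $q+1$ stages are the successive pulses of the first seeds. The next $q+1$ are those of the second seeds. Then run through all cells of $E$ from right to left, regardless of zone. For each cell, its first tiles in all periods form one stage, its second tiles form the next, and so on.

Let $g_j$ be the sum of $\delta_\lambda$ over stage $j$, and let $X_j$ be the set of outputs reserved in that stage. Put
$$R_j=L^2(X_j),\qquad V_j=\{\eta:\ \mathcal R\eta=0\text{ on }X_1\cup\dots\cup X_j\}.$$
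Let $\eta\in V_{j-1}$, let $\lambda$ belong to stage $j$, and suppose that $\lambda$ does not read $t\in E$. There are three cases.

- If $\lambda$ belongs to a seed, then $t+\lambda$ was reserved earlier, by the definition of $E_k$.
- If $\lambda$ reads the cell $J$ and $t$ lies to the right of $J$, then every pulse that reads $t$ belongs to an earlier stage. Hence $h_t=0$.
- If $t$ lies to the left of $J$, then $t+\lambda$ is at most $w\le\sigma$ to the left of the tile. It lies in an earlier tile of the same zone or in the preceding seed.

By (1), $\Phi_{g_j}\eta=1_{X_j}\mathcal R\eta$ outside $X_1\cup\dots\cup X_{j-1}$. Together with Lemma 11, this verifies the hypotheses of Lemma 5. Thus $g=\sum_j\varepsilon_jg_j$ is an exact identifier. ∎

## IV. Symmetric Convex Polygons

For each $A\in SL(2,\mathbf R)$ there is a unitary metaplectic operator $\mu$ such that $H\mapsto\mu H\mu^{-1}$ maps $OPW(S)$ isometrically onto $OPW(AS)$. If $g$ is exact for $S$, then $\mu g$ is exact for $AS$. So it suffices to prove Theorem 4 for
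$$S=\{(t,\nu):\ |t|\le w,\ -u(-t)\le\nu\le u(t)\},$$
where $u$ is concave and piecewise affine, and $b(t)=u(t)+u(-t)$ satisfies $b(w)>0$.

If $b$ is constant, then $\sum_n\delta_{2wn}$ is exact by the classical sampling theorem. Otherwise choose $0\le t_0<\dots<t_r=w$ so that $b$ is constant on $[-t_0,t_0]$ and strictly decreasing on $[t_0,w]$, and so that $u(t)$ and $u(-t)$ are affine on each $[t_{k-1},t_k]$.

Choose $P_0>0$ so that $P_0b(w)$ is an integer and each $P_0b(t_k)$ is an integer or irrational. By Dirichlet's theorem, there are arbitrarily large multiples $P$ of $P_0$ for which all $Pb(t_k)$ are close to $P_0b(t_k)$ modulo one. For these $P$, each fractional part of $Pb(t_k)$ is zero or lies in a fixed compact set $\mathcal C\subset(0,1)\setminus\{1/2\}$. We take $P$ large in this sequence.

Cut $[t_0,w]$ at the $t_k$ and at all points where $Pb$ is an integer. Call a resulting interval *full* if $Pb$ is an integer at both ends, and *short* otherwise. The outermost interval is full. There are at most $2r$ short intervals. Each has length $O(1/P)$ and exactly one endpoint, some $t_k$, at which $Pb$ is not an integer.

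### A. States and Moves

Use the Zak transform to identify $y\in L^2(\mathbf R)$ with $Y\in L^2([0,P]\times\mathbf T)$, where
$$y(nP+x)=\frac1P\int_{\mathbf T}Y(x,\theta)e(n\theta)\,d\theta.$$
By (1) and (4), the response to $g_{s,\gamma}=\sum_ne(n\gamma)\delta_{nP+s}$ is
$$Y(t+s,\theta+\gamma)=\phi_{t,\theta}(s),\tag{8}$$
provided that $[-w,w]+s\subset[0,P]$.

We build the stages of Lemma 5 one at a time. A *state* consists of the current subspace $V\subset L^2(S)$ and the *free set* $\mathcal F\subset[0,P]\times\mathbf T$ of unused outputs.

The space $V$ is described fiber by fiber. A nonzero fiber consists of those $\phi_{t,\theta}$ that vanish on a finite set $\Omega(t,\theta)$ of points distinct modulo $P$. Since $S_t$ is an interval, the frequencies in $\phi_{t,\theta}$ form a progression $\nu_0,\nu_0+1/P,\dots$. The fiber therefore consists of the functions
$$e(\nu_0s)\,p(e(s/P))\prod_{s'\in\Omega(t,\theta)}\big(e(s/P)-e(s'/P)\big),\tag{9}$$
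where $p$ is a polynomial of degree less than the dimension $D(t,\theta)$ of the fiber. Put $U=\{D>0\}$.

The *move* $(s,\gamma)$ is the stage with operator $\Phi_{g_{s,\gamma}}$ and output space $L^2(C)$, where
$$C=\mathcal F\cap\big(U+(s,\gamma)\big).$$
It deletes $C$ from $\mathcal F$. On $C-(s,\gamma)$, it adds $s$ to $\Omega$ and lowers $D$ by one.

Hypothesis (1) of Lemma 5 holds by (8). Hypothesis (2) holds by (9), provided that $s$ is new modulo $P$ for the fibers concerned. The bounds are uniform because only finitely many offsets occur. The offset will always be new, because moves will fill each circle $\{x\}\times\mathbf T$ either all at once or in two parts coming from different delays $t$.

Put $\alpha(t)=-Pu(-t)$. We say that $D$ has *thickness* $d(t)$ if $D(t,\cdot)$ is the $1$-periodization of the indicator of $[\alpha(t),\alpha(t)+d(t))$. Initially $d=Pb$, $\iint D=P$, and all outputs are free. Our aim is to reach $D=0$ and $\mathcal F=\emptyset$.

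Let $Q=18r+5$. Divide $[0,P]$ into $Q$ *separators* of length $2w$ and $Q-1$ *slots* between them. Each slot will serve to remove a specified part of $D$, and its length is the integral of that part. Unused slots have length zero. The specified parts do not depend on the positions of the slots. Together with the separators they exhaust $D$, so the lengths add up to $P$.

The first $Q$ moves fill the separators, after which $d=Pb-Q$. If $[-w,w]+s$ meets a slot, then it lies in the union of that slot and the two adjacent separators. So from now on each move affects only one slot.

Central symmetry enters as follows. Let $J=[a,a']$ be full or short. For $t\in J$ put $t^*=t-a-a'\in-J$. Since $u(t)$ and $u(-t)$ are affine on $J$,
$$Pu(t)-\alpha(t^*)=Pu(a)+Pu(a'),\qquad b(t)+b(t^*)=b(a)+b(a').\tag{10}$$
Suppose that $0\le d\le1$ and $d\equiv Pb\pmod 1$ on $J$. Suppose also that a move $(s,\gamma)$ lays the part of $U$ over $J$ on a free strip. Over $x=t+s$ there remains a free arc of length $1-d(t)$, starting at $Pu(t)+\gamma$. By (10), the *return move*
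$$\big(s+a+a',\ \gamma+Pu(a)+Pu(a')\big)$$
carries $(t^*,\alpha(t^*))$ to the starting point of this arc, simultaneously for all $t\in J$.

### B. Four Operations

**O1: Flat layers.** Suppose that $D\ge k$ on $I\times\mathbf T$ for an interval $I$, and that either $k=1$ or $U=I\times\mathbf T$. Then $k$ moves, placing $I$ side by side, fill a slot of length $k|I|$. They lower $D$ by $k$ on $I\times\mathbf T$ and nowhere else.

**O2: A run of full intervals.** Let $J_1,\dots,J_q$ be consecutive full intervals, listed from the outside in, and let $a'=\max J_1$. Suppose that:

- $D=0$ for $|t|>a'$, and the thickness $d$ is even;
- on the union of the $J_k$ we have $d=Pb-Pb(a')$;
- $d\ge q$ for $|t|<\min J_q$.

Let $U_k^+$ and $U_k^-$ be the parts of $\{D\ge k\}$ with $t>0$ and $t<0$. Then $U_k^+$ consists of whole circles over $[0,\min J_k]$ and of arcs over $J_k$. The set $U_k^-$ has the corresponding form. By (10), the arcs over $t\in J_k$ and over $t^*$ have lengths adding up to one.

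We use one slot. The first move places $t=0$ at its left end. It removes $U_1^+$, while $U_1^-$ falls on the separator. For $1\le k<q$, once $U_k^+$ has been removed we have $U=U_k^-\cup U_{k+1}^+$. The return move for $J_k$ removes all of this set and exactly fills the arcs left free by $U_k^+$.

Finally, the return move for $J_q$ removes $U_q^-$. No gaps remain to the left of the image of $t=0$, so by comparison of areas this image is the right end of the slot. The part of $U$ with $t>0$ therefore falls on the separator. The slot is full, and the new thickness is $\max(d-q,0)$.

**O3: A short interval.** Let $J=[a,a']$ be short. Suppose that $D=0$ for $|t|>a'$. Suppose also that on $J\cup-J$ the thickness is even, congruent to $Pb$ modulo one, and between $1$ and $2$. In this paragraph $d$ denotes that initial thickness.

Apply O1 to $J$ with $k=1$. Then lay what remains over $J$ on a slot of length $|J|$. This leaves free arcs of length $2-d(t)$. The return move fills them, because $D\ge1$ over $-J$.

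Now $D=0$ over $J$. Over $t^*\in-J$, the function $D$ is the periodized indicator of
$$\big[\alpha(t^*)+2-d(t),\ \alpha(t^*)+d(t^*)\big).$$
By (10), this interval has constant length. The length is less than $2$, and its fractional part lies in $\mathcal C$. After one more use of O1 if necessary, $D$ over $-J$ is the indicator of a family of arcs of constant length $\beta\in\mathcal C$.

**O4: A band.** Let $I=[\tau,\tau+\ell]\subset(-w,w)$. Suppose that $D=0$ to the left of $I$, and that for $t\in I$ the function $D(t,\cdot)$ is the indicator of an arc $A_t$ of constant length $\beta\in\mathcal C$. We need this operation in two situations:

(i) $\Omega(t,\theta)=\Omega_0(t)$ does not depend on $\theta$;

(ii) $\ell=O(1/P)$, and $\Omega(t,\theta)$ is $\Omega_0(t)$ or $\Omega_0(t)\cup\{s^*\}$, where $s^*$ is the offset of the return move in O3.

The band is removed by two stages that need not be periodic. Let $X=[x_0,x_0+\ell\beta)$ be its slot, and put
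$$\lambda_n=nP+x_0-\tau-\ell\{n\beta\},$$
where braces denote the fractional part. The first stage has a unit pulse at $\lambda_n+\ell$ for each $n$ with $\{n\beta\}+\beta>1$. The second has a unit pulse at every $\lambda_n$. The corresponding translates of $I$ cover $X+nP$ without overlap. Each stage reserves the part of $X+P\mathbf Z$ covered by its own translates of $I$.

Delays to the left of $I$ contribute nothing. Every contribution outside the reserved part falls on a separator or, in the second stage, on outputs reserved by the first. So hypothesis (1) of Lemma 5 holds, and on the reserved outputs the response consists of single samples $h_t(\lambda)$ with $t\in I$.

The delay $t=\tau+\ell\varphi$ is sampled in period $n$ exactly when $[n\beta,(n+1)\beta)$ meets $\mathbf Z+\varphi$, that is, when $n\in B(\beta,\varphi)$. The sample is $h_t(nP+s_n)$ for some $s_n\in X-t$.

**Lemma 12.** For large $P$, these samples map the part of $V$ over $t$ isomorphically onto $\ell^2(B(\beta,\varphi))$, uniformly in $t\in I$.

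*Proof:* By (9), for $\theta\in A_t$ we can write $\phi_{t,\theta}(s)=W_t(s)\rho_\theta(s)y(\theta)$, where
$$W_t(s)=e(\alpha(t)s/P)\prod_{s'\in\Omega_0(t)}\big(e(s/P)-e(s'/P)\big).$$
The function $\rho_\theta(s)$ equals $e((\nu_0-\alpha(t)/P)s)$, possibly multiplied by $e(s/P)-e(s^*/P)$. The coefficient $y$ ranges over $L^2(A_t)$.

Let $s\in X-t$ and $s'\in\Omega(t,\theta)$. The point $t+s'$ lies in another slot, or in a separator at distance at least $w-|t|$ from its ends. Hence $\operatorname{dist}(s-s',P\mathbf Z)\ge w-|t|$. For fixed $P$, it follows that $|W_t|$ and $|\rho_\theta|$ are bounded above and below on $X-t$, uniformly in $t\in I$.

We have $0\le\nu_0-\alpha(t)/P<1/P$. In case (ii), $t+s^*$ lies in another slot, so $\operatorname{dist}(s-s^*,P\mathbf Z)\ge2w$. Thus $|\rho_\theta'/\rho_\theta|$ is at most $2\pi/P$ in case (i), and at most $2\pi/P+\pi/(4w)$ in case (ii). In both cases
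$$|X|\,\sup_{X-t}|\rho_\theta'/\rho_\theta|=O(1/P).$$

Fix $\bar s\in X-t$ and put $z(\theta)=\rho_\theta(\bar s)y(\theta)$. By (4), the $n$-th sample divided by $W_t(s_n)/P$ equals
$$\int_{A_t}z(\theta)e(n\theta)\,d\theta+\int_{\bar s}^{s_n}\!\int_{A_t}\rho_\theta'(s)y(\theta)e(n\theta)\,d\theta\,ds.$$
By Lemma 7, the first term defines an isomorphism in $z$, with bounds depending only on $\mathcal C$. By the inequalities of Minkowski and Bessel, the second term has $\ell^2$ norm at most
$$\int_{X-t}\|\rho'(s)y\|_{L^2(A_t)}\,ds=O(1/P)\,\|z\|_2.$$
For large $P$ the sum is therefore an isomorphism. ∎

Lemma 12 gives hypothesis (2) of Lemma 5 for both stages. After them, $X\times\mathbf T$ is used up, the fibers over $I$ are zero, and all other fibers are unchanged.

### C. Completing the Elimination

*Proof of Theorem 4:* After filling the separators, apply O1 with $k=1$ to $[a',w]$ and to $[-w,-a']$ for every short interval $[a,a']$. This is possible when $Pb(w)\ge Q+2r$. The resulting thickness $d_0$ is even and nonincreasing in $|t|$. The integer-valued function $d_0-Pb$ changes only at the outer ends of the short intervals and their reflections, where it rises by one as we move inward.

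We now remove the intervals from the outside in. When $J=[a,a']$ is the outermost remaining interval, the following conditions hold:

- $D=0$ for $|t|>a'$.
- On $(-a',a')$, the thickness $d$ differs from $d_0$ by an integer constant, and $\Omega(t,\theta)$ does not depend on $\theta$.
- $d(a'-)\ge0$, and $d(a'-)\ge1$ if $J$ is short.

They hold at the start, since the outermost interval is full.

If $J$ is full, apply O1 to $[-a',a']$ with $k=d(a'-)$. Then apply O2 to the maximal run of full intervals beginning with $J$. If a short interval comes next, the jump of $d_0$ at its outer end gives the third condition.

If $J$ is short, apply O1 to $[-a',a']$ with $k=\lfloor d(a'-)\rfloor-1$, so that $1\le d\le2$ on $J\cup-J$. Then apply O3, and remove the resulting band over $-J$ by O4, case (ii). On $(-a,a)$ we still have $d\ge1$.

In both cases, only whole circles are removed over the remaining delays, and the same number over each. So the conditions persist.

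At the end, $D$ is supported over $[-t_0,t_0]$ and has constant thickness there. If $t_0>0$, remove the integer part of this thickness by O1, and any fractional part by O4, case (i).

We have used at most $4r$ slots to produce $d_0$, two for each of at most $2r+1$ runs, five for each short interval, and two at the end. This is at most $18r+4=Q-1$ slots. Now $D=0$ and all outputs are used. By Lemma 5, a positive combination of the finitely many trains used in the stages is an exact identifier. ∎

## V. Implications for Operator Sampling

Theorems 2, 3 and 4 give Kailath's criterion, including its endpoint, for both classes of sets.

**Corollary 13.** Let $S$ be a finite union of axis-parallel rectangles or a centrally symmetric convex polygon. Then $OPW(S)$ is identifiable in the sense of Definition 1 if and only if $|S|\le1$.

Exactness also has a dual form. The classical Zak transform identifies $L^2(\mathbf R)$ with $L^2$ of the unit square. There is a transform of the same kind for sets that need not tile or multi-tile the plane.

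**Corollary 14.** Let $S$ have area one, and let it be a finite union of axis-parallel rectangles or a centrally symmetric convex polygon with a side parallel to the $\nu$-axis. Then there is a delta train $\sum_\lambda c_\lambda\delta_\lambda$ such that
$$y\mapsto\sum_\lambda\overline{c_\lambda}\,y(t+\lambda)\,e(-\nu\lambda),\qquad(t,\nu)\in S,$$
is an isomorphism of $L^2(\mathbf R)$ onto $L^2(S)$.

*Proof:* By (1), this map is the adjoint of $\Phi_g$. ∎

**Remark.** (a) The weights given by Lemma 5 may have a very large dynamic range. We claim no bound on the condition number of $\Phi_g$ or on the sampling rate.

(b) We do not classify the identifiable sets of area one. In the parallel problem for exponential Riesz bases, discs and triangles have no such basis [10], [16], which suggests that some condition on the boundary is needed. Polygons that are equidecomposable with a square by translations form a natural class containing both of ours. The arguments above do not cover that class in general.
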